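\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\lcc}{lcc}
\newcommand{\cS}{\mathcal S}
\newcommand{\cJ}{\mathcal J}

\title{Inferring Overlapping Communities from Ego-Centric Networks:\\ Two Hops Suffice, with Polynomial Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rigorous algorithms for finding overlapping communities often assume that each person belongs to at most $d$ communities. The evidence for this comes from \emph{ego-centric} studies, which examine one person's surroundings at a time. We ask whether such evidence can imply the assumption. If the ties around every person can be explained by cliques, with nobody in more than $d$ of them, can the whole network be explained in a similar way?

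We show that it can, with $O(d^{11}\log d)$ in place of $d$, provided that the local networks extend two hops. The bound does not depend on the size of the network or on its degrees. The local explanations need not agree with one another, and their cliques may have any sizes and intersections. Equivalently, if every ball of radius two in a graph is the line graph of a hypergraph of rank $d$, then the graph is the line graph of a hypergraph of rank polynomial in $d$.

One hop gives no bound at all, even for $d=2$. For every fixed number of hops the loss is at least quadratic, and the inference fails if a constant fraction of each person's ties may be left unexplained.

The proof starts from an arbitrary global explanation and repeatedly replaces its cost by the square root, up to a factor polynomial in $d$. It then rounds the resulting fractional memberships at a price independent of the size of the network.
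\end{abstract}

\section{Introduction}

In the \emph{affiliation} view of a social network~\cite{Breiger,Feld}, ties come from shared membership. People belong to families, workplaces and clubs, and two people are acquainted when they have one of these in common. Every graph can be described this way, since each edge may be declared a club of two. The view has content only if nobody needs many memberships.

Arora, Ge, Sachdeva and Schoenebeck~\cite{AGSS} built a rigorous theory of community detection on this premise. In their model each node lies in at most $d$ communities, and the running time of their fastest algorithms depends on $d$ through a factor $d^{O(\log d)}$. The bound on memberships is a statement about the entire network. The support they cite for it is local: fieldwork finds a small number of groups in the network around each respondent, and sociologists conclude that people have few affiliations. We ask whether a conclusion of this kind follows from local observations, and how much of the network each observation must cover.

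\paragraph{Fitting local explanations together.}
Suppose that an analyst succeeds in explaining every local network with at most $d$ memberships per person. Explanations are not unique, so those found around two neighbors may have little in common. Keeping all of them gives each person a number of memberships that grows with the degrees.

For similar problems this obstacle cannot be overcome. Suppose that any set of diameter two counted as a community. A tree can then be explained with two memberships per node, by grouping each node with its children. A $D$-regular graph of large girth looks like a tree from every node, yet it needs at least $D/2$ memberships per node on average.

\paragraph{This paper.}
We study the basic case of the model of~\cite{AGSS}, in which communities are cliques, and we ask that all ties be explained. Here the inference turns out to be valid, and it changes $d$ only polynomially. Such a change preserves bounds of the form $d^{O(\log d)}$. The inference needs the friends of each respondent's friends, and the traditional one-hop ego-centric network is not enough.

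\subsection{Formal Assumptions and Statement of Results}

The network is a finite graph $G=(V,E)$ with $n\ge2$ nodes. We write $u\simeq v$ if $u=v$ or $uv\in E$. For $X\subseteq V$, let $\Gamma[X]$ be the set of nodes $u$ with $u\simeq v$ for some $v\in X$. Cliques are nonempty and need not be maximal.

A \emph{community system} is a family of cliques such that every pair $u\simeq v$ lies in one of them. Its \emph{overlap} is the largest number of its cliques that contain one node. The smallest possible overlap is the \emph{local clique cover number} $\lcc(G)$. It does not increase when we pass to an induced subgraph. The \emph{$r$-hop network} of $v$ is the subgraph induced on the nodes within distance $r$ of $v$. We make one assumption, for an integer $d\ge2$.

\medskip
\noindent{\bf Local Assumption.} \emph{Every two-hop network has a community system of overlap at most $d$.}

\medskip
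\noindent{\bf Informal Theorem 1} (See Theorem~\ref{thm:main}) \emph{Under the Local Assumption, the whole network has a community system of overlap $O(d^{11}\log d)$.}

\medskip
\noindent{\bf Informal Theorem 2} (See Section~\ref{sec:relax}) \emph{No such statement holds for one-hop networks. For every fixed number of hops, overlap $\Omega(d^2)$ can be necessary, and no bound is possible if the local systems may leave a constant fraction of each node's ties unexplained.}
\medskip

The proof has two parts. In the first we allow real-valued memberships and measure them in the Euclidean norm. Given any global explanation, each node summarizes the memberships of its neighbors by one short vector. This takes the square root of the cost, but it spreads every community to its neighbors. The local explanations cut the enlarged communities back into cliques at the price of a factor $d$. Repeating the two steps drives the cost down to $O(d^3)$, whatever it was at the start.

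In the second part we round. Independent rounding would lose a factor $\log n$. The local lemma does not apply directly, because one community may affect arbitrarily many ties. We therefore replace each node by a few cliques that represent it. We then show that all ties follow from a set of constraints of which any one community affects only $d^{O(d)}$. Rounding costs the logarithm of this number.

\paragraph{Paper Organization.}
Section~\ref{sec:frac} treats fractional memberships and Section~\ref{sec:whole} rounds them. Section~\ref{sec:relax} examines which parts of the statement can be changed. Section~\ref{sec:concl} lists open problems.

\subsection{Related Work}

The graphs with $\lcc(G)\le d$ are the line graphs of hypergraphs of rank at most $d$, with repeated hyperedges allowed. This point of view goes back to Krausz~\cite{Krausz}. For $d=2$ the property is local with no loss, since line graphs of graphs~\cite{Beineke} and of multigraphs~\cite{BM} have finite lists of forbidden induced subgraphs. Lov\'asz~\cite{Lovasz} observed that there is no finite list for rank three. Deciding whether $\lcc(G)\le d$ is NP-complete for every fixed $d\ge4$~\cite{PRT}.

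The closest positive results we know concern linear hypergraphs, where two people share at most one community. Naik, Rao, Shrikhande and Singhi~\cite{NRSS} give a finite list for that case when every edge lies in many triangles. Under those conditions the communities can be identified uniquely from local data. We know of no published bound on $\lcc(G)$ for general graphs in terms of its value on balls of bounded radius.

Javadi, Maleki and Omoomi~\cite{JMO} show that a graph whose nodes split into two cliques can have $\lcc(G)=\Omega(n/\log n)$. So it is not enough that each person's acquaintances fall into a few cliques. Our examples for one hop and for the quadratic loss are also built from pairs of cliques.

Gupta, Roughgarden and Seshadhri~\cite{GRS} derive global structure from a weaker hypothesis, a high density of triangles. They obtain disjoint dense clusters that capture a constant fraction of the triangles. Practical methods such as DEMON~\cite{CRGP} and ego-splitting~\cite{ELP} cluster each ego-centric network and combine the results. To our knowledge they have no guarantee of the present kind.

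We use several standard tools. The norm estimate in Lemma~\ref{lem:improve} is an easy case of the Motzkin--Straus inequality~\cite{MS}. The branching in Section~\ref{sec:flowers} is the sunflower method~\cite{ER,DEF}. Lemma~\ref{lem:round} is a known form of rounding for programs with sparse columns (see~\cite{LLRS}), and we include its short proof.

\section{When Memberships may be Fractional}\label{sec:frac}

The Local Assumption is in force in this section and the next. We use it in the following form. If $Q$ is a clique, then $\Gamma[Q]$ lies in the two-hop network of any member of $Q$. Fix one such network and its community system. Call its communities \emph{labels}, and let $\phi_Q(u)$ be the set of labels containing $u$. For all $u,v\in\Gamma[Q]$,
\begin{equation}\label{eq:chart}
1\le|\phi_Q(u)|\le d,\qquad\text{and}\qquad u\simeq v\iff\phi_Q(u)\cap\phi_Q(v)\neq\emptyset .
\end{equation}
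In particular, $\Gamma[\{v\}]$ can be partitioned into at most $d$ cliques for every node $v$.

\subsection{Warmup: Real-Valued Affinities}

\begin{definition}
An \emph{affinity system} is a finite list of cliques $(C_i)$ together with a nonnegative vector $x_u$ for each node $u$. We require that $x_u(i)=0$ unless $u\in C_i$, and that $\langle x_u,x_v\rangle\ge1$ whenever $u\simeq v$. Its \emph{cost} is $\max_u\|x_u\|^2$.
\end{definition}

The following procedure takes an affinity system of cost at most $\theta$.

\medskip
\noindent{\sc Affinity-Improve-Algorithm}
\begin{enumerate}
\item For each node $v$, let $c_v$ be the shortest vector in the convex hull of $\{x_u:u\simeq v\}$. Put $y_v=c_v/\|c_v\|^2$.
\item Put $z_v=(\rho x_v+y_v/\rho)/\sqrt2$, where $\rho=(d/\theta)^{1/4}$.
\item For each $i$ and each label $a$ occurring in $\phi_{C_i}$, output the clique $\{v\in\Gamma[C_i]:a\in\phi_{C_i}(v)\}$. Give each member $v$ the affinity $z_v(i)$ to this clique.
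\end{enumerate}

\begin{lemma}\label{lem:improve}
The vectors $z_v$ are nonnegative, and $z_v(i)=0$ unless $v\in\Gamma[C_i]$. They satisfy $\|z_v\|^2\le2\sqrt{\theta d}$, and $\langle z_u,z_v\rangle\ge1$ whenever $u\simeq v$. The output is an affinity system of cost at most $2d^{3/2}\sqrt\theta$.
\end{lemma}

\begin{proof}
Write $c_v=\sum_u\mu(u)x_u$ for a probability distribution $\mu$ on $\Gamma[\{v\}]$. Partition this set into cliques $Q_1,\dots,Q_k$ with $k\le d$. All inner products are nonnegative, and those within a clique are at least $1$. Hence
\[
\|c_v\|^2\ge\sum_j\mu(Q_j)^2\ge1/d,
\]
and so $\|y_v\|^2\le d$. Since $c_v$ is the shortest vector of the convex hull, $\langle c_v,x_u-c_v\rangle\ge0$ for all $u\simeq v$. That is, $\langle y_v,x_u\rangle\ge1$. If $y_v(i)>0$, then some $u\simeq v$ lies in $C_i$, which proves the claim about supports.

By the triangle inequality, $\|z_v\|\le(\rho\sqrt\theta+\sqrt d/\rho)/\sqrt2=\sqrt2\,(\theta d)^{1/4}$. For $u\simeq v$,
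\[
\langle z_u,z_v\rangle\ge\tfrac12\bigl(\langle x_u,y_v\rangle+\langle y_u,x_v\rangle\bigr)\ge1 .
\]
Step 3 copies each entry of $z_v$ at most $d$ times, which gives the bound on the cost. If $u\simeq v$ and $z_u(i)z_v(i)>0$, then $u$ and $v$ share a label of $\phi_{C_i}$ by~\eqref{eq:chart}. So Step 3 does not decrease their inner product.
\end{proof}

\subsection{From Affinities to Weighted Communities}

Let $\cS_u$ be the family of all cliques containing $u$. Given nonnegative weights $w$ on cliques, we write $w(\cJ)$ for the total weight of a family $\cJ$.

\begin{definition}
The weights $w$ form a \emph{fractional system of load at most $\kappa$} if $w(\cS_u)\le\kappa$ for every node $u$, and $w(\cS_u\cap\cS_v)\ge1$ whenever $u\simeq v$.
\end{definition}

\begin{theorem}\label{thm:frac}
Under the Local Assumption, $G$ has a fractional system of load at most $64d^5$.
\end{theorem}

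\begin{proof}
The cliques $\{u,v\}$ with $u\simeq v$, with all affinities equal to $1$, form an affinity system of cost at most $n$. By Lemma~\ref{lem:improve} and induction, $j$ improvements reduce the cost to at most $4d^3n^{2^{-j}}$. After $\lceil\log_2\log_2n\rceil$ improvements it is at most $8d^3$. Run Steps 1 and 2 once more. This gives vectors with $\|z_v\|^2\le\zeta$, where $\zeta=2\sqrt8\,d^2$.

Let $u\simeq v$. Since $\sum_i\max(z_u(i),z_v(i))^2\le2\zeta$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:min}
1\le\langle z_u,z_v\rangle^2\le2\zeta\sum_i\min(z_u(i),z_v(i))^2 .
\end{equation}
For an index $i$, a label $a$ and a real number $s>0$, the set
\[
C_{i,a,s}=\{v\in\Gamma[C_i]: a\in\phi_{C_i}(v),\ z_v(i)^2\ge s\}
\]
is a clique or is empty. For a clique $C$, let $w(C)$ be $2\zeta$ times the sum, over $i$ and $a$, of the length of $\{s>0:C_{i,a,s}=C\}$. By~\eqref{eq:chart} and~\eqref{eq:min}, every pair $u\simeq v$ lies in cliques of total weight at least $1$. Also $w(\cS_v)\le2\zeta d\|z_v\|^2\le2d\zeta^2=64d^5$.
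\end{proof}

\section{When Memberships must be Whole}\label{sec:whole}

\begin{theorem}\label{thm:main}
Suppose that $G$ satisfies the Local Assumption and has a fractional system of load at most $\kappa$, a positive integer. Then $\lcc(G)=O(\kappa^2d\log(d\kappa))$. In particular, the Local Assumption alone implies
\[
\lcc(G)=O(d^{11}\log d).
\]
\end{theorem}

The second statement follows from the first by Theorem~\ref{thm:frac}. For the rest of this section fix the fractional system $w$. For every clique $C$, fix a maximal clique $\overline C\supseteq C$. The communities we construct will be subsets of the cliques $\overline C$. Put
\[
m=8d\kappa,\qquad \delta=\frac dm=\frac1{8\kappa},\qquad L=128d^2\kappa^3,\qquad K=(2L)^{2d+1}.
\]
Call a family $\cJ$ of cliques \emph{light} if $w(\cJ)\le16\kappa^2$.

We use the following idea twice. Suppose that the ties inside any one clique can be handled by a bounded number of objects of some kind. Take a smallest family of such objects that handles all ties. Then no clique contains many objects of the family, since we could replace them by fewer.

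\subsection{Representing a Clique by a Sample}\label{sec:flowers}

\begin{definition}
A \emph{flower} is a clique $F$ together with a sequence of $m$ of its nodes, called its \emph{sample}, in which repetitions are allowed. We require that every maximal clique containing more than $d$ terms of the sample contains all of $F$.
\end{definition}

Let $\sigma_F(C)$ be the fraction of the terms of the sample that lie in $C$, and let $\cJ_F=\{C:\sigma_F(C)>\delta\}$. Put $f_F(C)=\sigma_F(C)$ for $C\in\cJ_F$, and $f_F(C)=0$ otherwise. The next lemma says that a flower behaves much like a single node of the fractional system.

\begin{lemma}\label{lem:profile}
Let $F$ and $F'$ be flowers.
\begin{enumerate}
\item[(a)] $F\subseteq\overline C$ for every $C\in\cJ_F$.
\item[(b)] $\sum_Cw(C)f_F(C)\le\kappa$ and $w(\cJ_F)\le8\kappa^2$.
\item[(c)] If $F\cup\{u\}$ is a clique, then $w(\cS_u\cap\cJ_F)\ge7/8$.
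\item[(d)] If $F\cup F'$ is a clique, then $\sum_Cw(C)\min(f_F(C),f_{F'}(C))\ge3/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the definition of a flower. Averaging over the sample gives $\sum_Cw(C)\sigma_F(C)\le\kappa$, which implies (b).

For (c), averaging gives $\sum_{C\ni u}w(C)\sigma_F(C)\ge1$. The cliques outside $\cJ_F$ contribute at most $\delta\kappa=1/8$, and $\sigma_F\le1$.

For (d), averaging over both samples gives $\sum_Cw(C)\sigma_F(C)\sigma_{F'}(C)\ge1$. The cliques outside $\cJ_F$ contribute at most $\delta\kappa$, and so do those outside $\cJ_{F'}$. On the remaining cliques, $\sigma_F\sigma_{F'}\le\min(f_F,f_{F'})$.
\end{proof}

Let $Q$ be a clique and $A$ a set of labels. Put $Q_A=\{u\in Q:A\subseteq\phi_Q(u)\}$. We call the sets $Q_{A\cup\{a\}}$ with $a\notin A$ the \emph{children} of $Q_A$. Note that $Q_\emptyset=Q$, and that $Q_A$ is empty when $|A|>d$. A node $u$ of a clique $F$ is \emph{typical for $(F,\cJ)$} if
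\[
w\bigl(\{C\in\cS_u\cap\cJ: F\not\subseteq\overline C\}\bigr)<\delta .
\]

\begin{lemma}\label{lem:branch}
Suppose that $Q_A$ is nonempty.
\begin{enumerate}
\item[(a)] Either $Q_A$ has a sample that makes it a flower, or it is covered by at most $L$ of its children.
\item[(b)] If $\cJ$ is light, then the nodes of $Q_A$ that are not typical for $(Q_A,\cJ)$ are covered by at most $L$ children of $Q_A$.
\end{enumerate}
\end{lemma}

\begin{proof}
The \emph{petal} of $u\in Q_A$ is $\phi_Q(u)\setminus A$. An \emph{$A$-sequence} is a sequence of nodes of $Q_A$ whose terms have pairwise disjoint petals. A node with an empty petal may be repeated. We make two observations.

First, a maximal clique $M$ containing more than $d$ terms of an $A$-sequence contains $Q_A$. Indeed, $M$ meets $Q$, so $M\subseteq\Gamma[Q]$. For $z\in M$, the set $\phi_Q(z)$ meets the label sets of more than $d$ terms. It can meet at most $d$ of their petals, so it meets $A$. Hence $z\simeq u$ for all $u\in Q_A$, and $Q_A\subseteq M$ by maximality.

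Second, suppose that all $A$-sequences in a set $X\subseteq Q_A$ have length at most $k$. Then $X$ is covered by at most $dk$ children. Indeed, take a longest such sequence. The petal of each $u\in X$ meets one of its petals, since otherwise we could append $u$. Those petals contain at most $dk$ labels in total.

For (a), an $A$-sequence of length $m$ is a valid sample by the first observation. If there is none, apply the second observation and use $dm\le L$.

For (b), consider an $A$-sequence of $k$ nodes that are not typical. A clique $C$ with $Q_A\not\subseteq\overline C$ contains at most $d$ of its terms. Summing over the terms gives $k\delta\le d\,w(\cJ)$, so $k\le128d\kappa^3$. Now apply the second observation.
\end{proof}

\begin{lemma}\label{lem:single}
For every clique $Q$ and every light family $\cJ$, there are at most $K$ flowers $F\subseteq Q$ such that each node of $Q$ belongs to one of them and is typical for that pair $(F,\cJ)$.
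\end{lemma}

\begin{proof}
Start from $Q_\emptyset$ and discard empty sets. If the current set can be made a flower, output it and recurse on the children given by Lemma~\ref{lem:branch}(b). Otherwise recurse on the children given by Lemma~\ref{lem:branch}(a). Every node of the current set is either typical for the flower just output or passed to a child. The recursion has depth at most $d$, so it visits at most $L^{d+1}\le K$ sets.
\end{proof}

\subsection{Giving Each Node a Few Flowers}

\begin{definition}
A \emph{bundle} is a pair $b=(Z_b,\cJ_b)$ consisting of a clique and a light family, such that
\[
Z_b\subseteq\overline C\ \text{ for all }C\in\cJ_b,\qquad w(\cS_u\cap\cJ_b)\ge\tfrac12\ \text{ for all }u\in Z_b .
\]
It \emph{covers} the pairs $u,v\in Z_b$, including those with $u=v$.
\end{definition}

\begin{lemma}\label{lem:bundles}
The pairs of nodes of any clique $Q$ can be covered by at most $K$ bundles.
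\end{lemma}

\begin{proof}
We cover the nonempty products $Q_A\times Q_{A'}$ recursively, starting from $A=A'=\emptyset$. If one factor cannot be made a flower, we replace it by each of the children in Lemma~\ref{lem:branch}(a).

Otherwise we have flowers $F=Q_A$ and $F'=Q_{A'}$. Put
\[
\cJ=\{C\in\cJ_F\cup\cJ_{F'}:F\cup F'\subseteq\overline C\}.
\]
This family is light by Lemma~\ref{lem:profile}(b). Let $Z$ consist of the nodes of $F$ typical for $(F,\cJ_{F'})$ and the nodes of $F'$ typical for $(F',\cJ_F)$. By Lemma~\ref{lem:profile}(a) and (c), each $u\in Z$ has $w(\cS_u\cap\cJ)\ge7/8-\delta\ge1/2$. So $(Z,\cJ)$ is a bundle if $Z$ is nonempty, and we output it.

Every pair of $F\times F'$ that remains uncovered has an endpoint that is not typical. By Lemma~\ref{lem:branch}(b), these pairs lie in at most $2L$ products obtained by replacing one factor by a child. We recurse on those products.

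Each step increases $|A|+|A'|$, which is at most $2d$. Hence at most $(2L)^{2d+1}=K$ products are visited.
\end{proof}

\begin{lemma}\label{lem:proxies}
Let $K_1=256\kappa^4K^3$. One can assign to each node $u$ a set $P(u)$ of at most $4\kappa$ flowers containing $u$, and a set $R(u)$ of at most $K_1$ flowers, so that the following holds. Whenever $u\simeq v$, there is $F\in P(u)\cap R(v)$ such that $F\cup\{v\}$ is a clique.
\end{lemma}

\begin{proof}
Let $\mathcal B$ be a smallest family of bundles covering all pairs $u\simeq v$. It exists by Lemma~\ref{lem:bundles}. A clique $Q$ contains $Z_b$ for at most $K$ bundles $b\in\mathcal B$, since otherwise that lemma would replace them by fewer. Taking $Q=\overline C$, we obtain:
\begin{equation}\label{eq:ply}
\text{every clique $C$ belongs to $\cJ_b$ for at most $K$ bundles $b\in\mathcal B$.}
\end{equation}
From now on all bundles are taken from $\mathcal B$. Call $b$ and $c$ \emph{near} if $w(\cJ_b\cap\cJ_c)\ge\delta$. By~\eqref{eq:ply}, each node lies in $Z_c$ for at most $2\kappa K$ bundles $c$. Also by~\eqref{eq:ply}, each bundle is near at most $16\kappa^2K/\delta=128\kappa^3K$ bundles.

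For each $b$, apply Lemma~\ref{lem:single} to $Z_b$ and $\cJ_b$, and call the result the \emph{flowers of $b$}. Let $R(v)$ consist of the flowers of all bundles that are near some $c$ with $v\in Z_c$. Then $|R(v)|\le2\kappa K\cdot128\kappa^3K\cdot K=K_1$.

For a node $u$, consider the bundles $b$ with $u\in Z_b$. Choose a maximal set of them in which any two distinct bundles $b,c$ satisfy $w(\cS_u\cap\cJ_b\cap\cJ_c)<\delta$. Call these the \emph{leaders} of $u$. There are fewer than $4\kappa$ leaders, because $4\kappa$ of them would give
\[
w(\cS_u)\ge4\kappa\cdot\frac12-\binom{4\kappa}2\delta>\kappa .
\]
For each leader $b$, put into $P(u)$ one flower $F$ of $b$ such that $u$ is typical for $(F,\cJ_b)$.

Now let $u\simeq v$, and take a bundle $c$ with $u,v\in Z_c$. By maximality, some leader $b$ of $u$, possibly $c$ itself, has $w(\cS_u\cap\cJ_b\cap\cJ_c)\ge\delta$. Let $F\in P(u)$ be the flower chosen for $b$. Since $b$ is near $c$, we have $F\in R(v)$. Since $u$ is typical for $(F,\cJ_b)$, some $C\in\cS_u\cap\cJ_b\cap\cJ_c$ has $F\subseteq\overline C$. Finally $v\in Z_c\subseteq\overline C$, so $F\cup\{v\}$ is a clique.
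\end{proof}

\subsection{Choosing the Communities}

A \emph{link} is a pair of flowers $\{F,F'\}$, possibly equal, whose union is a clique. It \emph{serves} the pair of nodes $u,v$ if one of its flowers is in $P(u)$ and the other is in $P(v)$. Each node will inherit the memberships of its flowers. So it will suffice to give a common community to the two flowers of each link that we use.

\begin{lemma}\label{lem:links}
Let $K_2=K(mK_1)^2$. There is a set $\mathcal L$ of links serving all pairs $u\simeq v$ such that every clique contains $F\cup F'$ for at most $K_2$ links $\{F,F'\}\in\mathcal L$.
\end{lemma}

\begin{proof}
For a flower $F$ with sample $v_1,\dots,v_m$, put $R(F)=\bigcup_iR(v_i)$. This set has at most $mK_1$ members. We claim:
\begin{equation}\label{eq:reply}
\text{if $F\cup\{u\}$ is a clique, then $\{F,F'\}$ is a link for some $F'\in P(u)\cap R(F)$.}
\end{equation}
Apply Lemma~\ref{lem:proxies} to each pair $u\simeq v_i$. Since $m/|P(u)|\ge2d$, the same flower $F'$ is obtained for more than $d$ indices $i$. These terms $v_i$ form a clique with $F'$. A maximal clique containing that clique contains $F$, because $F$ is a flower. This proves~\eqref{eq:reply}.

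Next we serve all pairs in a given clique $Q$ with at most $K_2$ links. Cover $Q$ by at most $K$ flowers, using Lemma~\ref{lem:single} with the empty family. Let $u,v\in Q$, and let $F_0\subseteq Q$ be one of these flowers that contains $v$. Applying~\eqref{eq:reply} to $F_0$ and $u$ gives $F_1\in P(u)\cap R(F_0)$ such that $F_0\cup F_1$ is a clique. In particular, $F_1\cup\{v\}$ is a clique. Applying~\eqref{eq:reply} to $F_1$ and $v$ gives a link $\{F_1,F_2\}$ with $F_2\in P(v)\cap R(F_1)$. This link serves $u,v$. There are at most $K(mK_1)^2$ possible triples $(F_0,F_1,F_2)$.

Finally, let $\mathcal L$ be a smallest set of links serving all pairs $u\simeq v$. A link $\{F,F'\}$ serves only pairs inside $F\cup F'$. If a clique contained more than $K_2$ links of $\mathcal L$, the preceding paragraph would replace them by fewer.
\end{proof}

The last lemma uses two published results. The Beck--Fiala theorem~\cite{BF} concerns a finite set system in which each point lies in at most $t$ sets. It says that real weights on the points can be rounded up or down to integers so that the weight of each set changes by at most $t$. The Lov\'asz local lemma~\cite{EL} concerns finitely many events of probability at most $p$, each mutually independent of all but at most $D-1$ of the others. It says that if $epD\le1$, then with positive probability none of them occurs.

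\begin{lemma}\label{lem:round}
Consider a finite set system in which each point has a nonnegative weight and lies in at most $t$ sets. If every set has weight in $[3/4,\kappa]$, then there is a set $I$ of points that meets every set in at least one and at most $10\kappa\ln(30t^2\kappa)$ points.
\end{lemma}

\begin{proof}
Multiply the weights by $4t$ and apply the Beck--Fiala theorem. Replace each point by as many copies as its integer weight. Every set now has between $t$ and $5t\kappa$ copies. Let $\lambda=\ln(30t^2\kappa)$. If $\lambda\ge t$, keep all copies.

Otherwise keep each copy independently with probability $\lambda/t$. The expected number kept in a set is between $\lambda$ and $5\kappa\lambda$. The probability of keeping none is at most $e^{-\lambda}$. By the Chernoff bound, the probability of keeping more than $10\kappa\lambda$ is at most $e^{-5\kappa\lambda/3}\le e^{-\lambda}$. Each set shares a copy with at most $5t^2\kappa$ sets, itself included. The local lemma applies because $e\cdot2e^{-\lambda}\cdot5t^2\kappa=e/3<1$.

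In both cases let $I$ be the set of points that have a kept copy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take as points the pairs $(C,i)$, where $C$ is a clique and $1\le i\le m$. Give $(C,i)$ the weight $w(C)/m$. For a link $\ell=\{F,F'\}\in\mathcal L$, define
\[
T_\ell=\{(C,i): i\le m\min(f_F(C),f_{F'}(C))\}.
\]
For each flower $F$ occurring in $\mathcal L$, let $T_F$ be the union of the sets $T_\ell$ with $F\in\ell\in\mathcal L$.

The numbers $mf_F(C)$ are integers. By Lemma~\ref{lem:profile}(d), all the sets $T_\ell$ and $T_F$ have weight at least $3/4$. Every $(C,i)\in T_F$ has $i\le mf_F(C)$, so by Lemma~\ref{lem:profile}(b) they all have weight at most $\kappa$.

If $(C,i)\in T_\ell$, then both flowers of $\ell$ lie in $\overline C$ by Lemma~\ref{lem:profile}(a). By Lemma~\ref{lem:links}, each point therefore lies in at most $K_2$ sets $T_\ell$ and at most $2K_2$ sets $T_F$. Apply Lemma~\ref{lem:round} with $t=3K_2$. For each $(C,i)\in I$, form the community
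\[
\{u\in V: (C,i)\in T_F\text{ for some }F\in P(u)\},
\]
and discard it if it is empty.

This community is a clique, because each member satisfies $u\in F\subseteq\overline C$. If $u\simeq v$, then some $\ell\in\mathcal L$ serves this pair, and any point of $I\cap T_\ell$ gives a community containing both nodes. So we have a community system. Its overlap is at most
\[
4\kappa\cdot10\kappa\ln(270K_2^2\kappa)=O(\kappa^2d\log(d\kappa)),
\]
since $K$, $K_1$ and $K_2$ are all $(d\kappa)^{O(d)}$.
\end{proof}

\section{Relaxing the Assumptions}\label{sec:relax}

\subsection{Surveying Only a Few People}

An actual study samples its respondents. Theorem~\ref{thm:main} shows that the size of the sample need not grow with the population. Let $g(d)=O(d^{11}\log d)$ be the bound of that theorem.

\begin{corollary}
In any graph $G$, let $X$ be the set of nodes whose two-hop networks have a community system of overlap at most $d$. Then $\lcc(G[X])\le g(d)$. Consequently, if every set of at least $(1-\varepsilon)n$ nodes induces a subgraph with $\lcc>g(d)$, then $\lceil2/\varepsilon\rceil$ independent uniform samples include a node outside $X$ with probability at least $1-e^{-2}$.
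\end{corollary}

\begin{proof}
The two-hop network of $v$ in $G[X]$ is an induced subgraph of its two-hop network in $G$. So $G[X]$ satisfies the Local Assumption. Under the second hypothesis this forces $|X|<(1-\varepsilon)n$.
\end{proof}

\subsection{One Hop Is Not Enough}

\begin{theorem}
For infinitely many $n$ there is a graph $G$ on $n$ nodes such that every one-hop network has a community system of overlap at most $2$, while $\lcc(G)\ge\sqrt{n/8}$.
\end{theorem}

\begin{proof}
Take a projective plane of order $q$. Make its points a clique and its lines a clique, and join each point to the lines through it. Then $n=2(q^2+q+1)$.

The one-hop network of a point $a$ consists of all points and the lines through $a$. Use the following communities: the set of all points; the point $a$ together with its lines; and each line through $a$ together with its points other than $a$. Two lines through $a$ have no other point in common, so the overlap is $2$. The one-hop network of a line is treated dually.

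The incidence graph has no four-cycle. So a clique of $G$ has at most one point or at most one line, and it contains fewer incidence edges than nodes. There are $(q+1)n/2$ incidence edges. In any community system, the average number of memberships is therefore at least $(q+1)/2\ge\sqrt{n/8}$.
\end{proof}

\subsection{More Hops Do Not Remove the Loss}

The remaining examples use the existence of bipartite graphs of arbitrarily large girth with any prescribed degrees, at least $2$, on the two sides~\cite{FLSUW}.

\begin{theorem}
For every $r\ge1$ and every odd $d\ge5$ there is a graph $G$ such that every $r$-hop network has a community system of overlap at most $d$, while $\lcc(G)\ge(d-1)^2/8$.
\end{theorem}

\begin{proof}
Let $s=(d-1)/2$, and let $H$ be an $s$-regular graph of girth greater than $2r+1$. Replace the vertices $x$ of $H$ by disjoint cliques $A_x$ of equal size. For each edge $xy$ of $H$, join $A_x$ to $A_y$ by an $s$-regular bipartite graph without four-cycles. Call these edges \emph{cross edges}.

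The vertices of $H$ within distance $r$ of a given vertex induce a tree. Every $r$-hop network of $G$ lies in the union of the cliques of one such tree. Root the tree. Use as communities the cliques $A_x$ and, for each parent $x$, child $y$ and node $u\in A_x$, the set consisting of $u$ and its neighbors in $A_y$. A node lies in one clique $A_x$. It lies in at most $s$ other communities on the parent side and at most $s$ on the child side. So the overlap is at most $2s+1=d$.

Since $H$ has no triangles, each clique of $G$ lies in some $A_x\cup A_y$. It has at most one node on one of the two sides, so it contains fewer cross edges than nodes. There are $ns^2/2$ cross edges. Hence the average number of memberships is at least $s^2/2$.
\end{proof}

\subsection{Allowing Ambient Edges}

The model of~\cite{AGSS} also permits \emph{ambient} edges, which lie in no community. It asks only that communities account for a fraction $\gamma$ of each node's edges. Say that a family of cliques \emph{$\gamma$-explains} a graph if, at every node, at least a $\gamma$ fraction of the edges lie in its cliques. Our results concern $\gamma=1$. For every smaller value the inference fails.

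\begin{theorem}
For all integers $s,D\ge2$ and $r\ge1$ there is a graph $G$ with the following properties. Every $r$-hop network lies in an induced subgraph that is $(1-1/s)$-explained by a family of overlap at most $s$. Every family that $\gamma$-explains $G$ has overlap at least $\gamma D$.
\end{theorem}

\begin{proof}
Take a bipartite graph $H$ of girth greater than $2r+5$, with left degree $D$ and right degree $s$. Replace each left vertex $x$ by a clique $A_x$ of size $k=sD$. Keep each right vertex as a single node, called a \emph{connector}, and join it to all nodes of its $s$ cliques.

An $r$-hop network of $G$ projects into a ball of $H$ of even radius at most $r+2$ around a left vertex. This ball is a rooted tree that contains all $s$ neighbors of each of its connectors. In the corresponding induced subgraph of $G$, use as communities the root clique and the sets $A_y\cup\{v\}$, where $v$ is the parent of $y$. A connector lies in $s-1$ communities, which contain a $1-1/s$ fraction of its edges. Every other node lies in one community, which contains at least a fraction $(k-1)/(k-1+D)\ge1-1/s$ of its edges.

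Now suppose that a family $\gamma$-explains $G$. The cliques containing a given connector include at least $\gamma sk$ other nodes. No clique contains two connectors. If $H$ has $h$ left vertices, there are $hD/s$ connectors. So the $hk$ remaining nodes have at least $\gamma khD$ memberships in total.
\end{proof}

\section{Conclusion}\label{sec:concl}

When communities are cliques and account for all ties, the number of affiliations that people need can be measured, up to a polynomial, from two-hop ego-centric networks. The best exponent lies between $2$ and $11$, and we have not determined it. The lower bound also holds for fractional systems, so for them the range is from $2$ to $5$.

Our theorem justifies the bound on memberships. It does not address the other assumptions under which communities are recovered in~\cite{AGSS}. In particular, the communities we construct need not satisfy their Gap Assumption, which requires every outsider to miss a constant fraction of a community. It is also open whether the inference survives when communities are dense subgraphs rather than cliques. Lemma~\ref{lem:improve} uses that every weighting of a neighborhood is dense, and this fails for dense random communities.

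\end{document}
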